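# On truncated degrees and greedy algorithms for the maximum weighted independent set problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Maximum Weighted Independent Set problem (MWIS) asks for a heaviest set of pairwise nonadjacent vertices. Even for unit weights, it cannot be approximated within $n^{1-\epsilon}$ in polynomial time unless NP = ZPP [13]. It is therefore useful to have lower bounds on the optimum which can be read off from the graph and attained by a fast algorithm. For unweighted graphs the standard bound of this kind is $\sum_v 1/(d(v)+1)$, the extension of Turán's theorem due to Caro [6] and Wei [20].

Sakai, Togasaki and Yamazaki [18, 19] gave two weighted versions of this bound,

$$B_1(G)=\sum_{v\in V}\frac{W(v)}{d(v)+1}\qquad\text{and}\qquad B_2(G)=\sum_{v\in V}\frac{W(v)^2}{W(N^+(v))},$$

together with greedy algorithms attaining them. Kako, Ono, Hirata and Halldórsson [14] studied the corresponding weighted average degree. Boppana, Halldórsson and Rawitz [5] determined how far each bound can be from the optimum. Neither bound dominates the other, and they serve as separate targets for distributed algorithms [10, 11]. Recent improvements of the Caro–Wei bound, such as [8, 15, 16], need hypotheses on the cliques or the neighborhoods of the graph.

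In this paper, we ask whether one has to choose between the two bounds. A neighbor $u$ of $v$ is counted as $1$ in $B_1$ and as $W(u)/W(v)$ in $B_2$. *May every neighbor be counted in the cheaper of the two ways?* We show that it may. Every graph with positive vertex weights has an independent set of weight at least

$$\sum_{v\in V}\frac{W(v)}{d^*(v)+1},\qquad\text{where}\quad d^*(v)=\sum_{u\in N(v)}\min\Big\{1,\frac{W(u)}{W(v)}\Big\}.$$

In fact we prove more: the function $1/(x+1)$ can be raised to its piecewise linear interpolation at the integers. Among functions of $d^*$ which give the Caro–Wei bound for unit weights, this is the largest possible. To our knowledge, it had not been shown even that each vertex may contribute the larger of its terms in $B_1$ and $B_2$.

Section 2 fixes the notation. In section 3, we prove the bound and its optimality, and we determine all weighted graphs for which it is exact. We also show that, for maximum degree $\Delta\ge1$, it is within a factor $(\Delta+1)/2$ of the optimum. In section 4, we show that both earlier bounds, and the outputs of all three greedy algorithms of [18], can be smaller than the new bound by a factor linear in $\Delta$. We then give a deterministic algorithm which attains it with $O((n+m)\log n)$ arithmetic operations.

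## 2 Definitions

A *weighted graph* $G=(V,E,W)$ is a finite simple graph with $n\ge1$ vertices and $m$ edges, in which each vertex $v$ has a positive real weight $W(v)$. For a function $g$ on $V$ and a set $S\subseteq V$, we write $g(S)=\sum_{v\in S}g(v)$. The largest weight of an independent set is $\alpha(G)$, and an independent set of this weight is *maximum*. We write $N(v)$ for the set of neighbors of $v$, and put $N^+(v)=N(v)\cup\{v\}$, $d(v)=|N(v)|$ and $\Delta=\max_v d(v)$.

We call the number $d^*(v)$ above the *truncated degree* of $v$. It is at most $d(v)$ and at most $W(N(v))/W(v)$.

Let $h:[0,\infty)\to(0,1]$ be the function which equals $1/(k+1)$ at each integer $k\ge0$ and is linear between consecutive integers. It is decreasing and convex, and $h(x)\ge 1/(x+1)$. Its linear pieces are

$$\ell_r(x)=\frac{2r-x}{r(r+1)}\qquad(r=1,2,\dots).$$

Thus $h(x)\ge\ell_r(x)$ for all $x\ge0$, with equality exactly when $r-1\le x\le r$. We define

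$$B(G)=\sum_{v\in V}W(v)\,h(d^*(v)).$$

Each term of $B(G)$ is at least the corresponding terms of $B_1(G)$ and $B_2(G)$.

We fix an order $v_1,\dots,v_n$ of the vertices with $W(v_1)\ge\dots\ge W(v_n)$. Let $H(v)$ be the set of neighbors which come before $v$, and $L(v)$ the set of those which come after $v$. Then

$$W(v)\,d^*(v)=W(v)\,|H(v)|+W(L(v)).\tag{1}$$

The *closure* of a rooted forest is the graph obtained by joining each vertex to all its proper ancestors. The *depth* of a vertex is the number of its proper ancestors. In a weighted rooted forest, the *surplus* of a vertex is its weight minus the total weight of its children.

## 3 Truncated degrees and extension of Turán's theorem

### 3.1 Known results

The following three algorithms are studied in [18]. Degrees and neighborhoods refer to the current graph.

- *GWMIN* repeatedly selects a vertex $v$ maximizing $W(v)/(d(v)+1)$ and removes $N^+(v)$.
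- *GWMIN2* (so named in [19]) does the same with the score $W(v)/W(N^+(v))$.
- *GWMAX* repeatedly deletes a nonisolated vertex minimizing $W(v)/(d(v)(d(v)+1))$, and outputs what remains when there are no more edges.

**Theorem 3.1** ([18, 19]) *GWMIN and GWMAX output independent sets of weight at least $B_1(G)$. GWMIN2 outputs an independent set of weight at least $B_2(G)$.*

**Theorem 3.2** ([5]) *Over weighted graphs of maximum degree $\Delta\ge1$, the supremum of $\alpha/B_1$ is $\Delta+1$, and the supremum of $\alpha/B_2$ is $(2^{2/3}/3+o(1))\Delta\approx0.529\Delta$. Over unweighted graphs, both suprema are $(\Delta+1)/2$.*

Charging an edge with the smaller of its two end weights is a familiar device. It is the cost of resolving a conflict by deleting the lighter end, as in [7]. Turán problems with this edge weight are considered in [4], where a forbidden clique is specified by its size instead of its weight.

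### 3.2 An extension of both bounds

**Theorem 3.3** *For any weighted graph $G$,*

$$\alpha(G)\ \ge\ B(G)\ \ge\ \sum_{v\in V}\frac{W(v)^2}{\sum_{u\in N^+(v)}\min\{W(u),W(v)\}}\ \ge\ \max\{B_1(G),B_2(G)\}.$$

Only the first inequality needs a proof. The coefficients $1/(d(v)+1)$ of $B_1$ are the probabilities with which a suitable random independent set contains each vertex. The same holds for the coefficients $W(v)/W(N^+(v))$ of $B_2$ (see [5]). This fails for $B$: on an edge with weights $2$ and $1$, the coefficients are $3/4$ and $1/2$. So we first rearrange the sum. Put

$$r(v)=\lfloor d^*(v)\rfloor+1,\qquad a(v)=\frac1{r(v)(r(v)+1)},\qquad q(v)=\ell_{r(v)}(|H(v)|)-a(H(v)).$$

**Proposition 3.4** $B(G)=\sum_{v\in V}W(v)q(v)$.

*Proof.* We have $h(d^*(v))=\ell_{r(v)}(d^*(v))$, and $\ell_{r(v)}$ has slope $-a(v)$. By (1),

$$W(v)h(d^*(v))=W(v)\,\ell_{r(v)}(|H(v)|)-a(v)W(L(v)).$$

Now sum over $v$ and use $\sum_v a(v)W(L(v))=\sum_v W(v)a(H(v))$. □

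We shall construct a random independent set which contains each $v$ with probability at least $q(v)$. For $t\in[0,1]$, define

$$f_v(t)=\min_{j=1,2,\dots}\Big\{\frac tj+(j-1)a(v)\Big\}.\tag{2}$$

Passing from $j$ to $j+1$ changes the expression by $a(v)-t/(j(j+1))$, so the minimum is attained at some $j\le r(v)$. Hence $f_v$ is strictly increasing, and $0\le f_v(t)\le t$. Put $\lambda_v(t)=f_v(t)/t$ for $t>0$, and $\lambda_v(0)=1$. Then $0<\lambda_v(t)\le1$.

**Lemma 3.5** *For $s,t\in[0,1]$ we have $\lambda_v(t)\min\{s,t\}\le f_v(s)$. If equality holds and $s\ge2a(v)$, then $s=t$.*

*Proof.* If $t\le s$, the left side is $f_v(t)$, and both claims hold because $f_v$ is strictly increasing. The case $s=0$ is trivial, so let $0<s<t$. If $j$ attains the minimum for $f_v(s)$, then

$$\lambda_v(t)\,s\le\frac sj+(j-1)a(v)\frac st\le f_v(s).$$

If $s\ge2a(v)$, the term with $j=2$ in $f_v(s)$ is at most the term with $j=1$. We may then choose $j\ge2$, which makes the last inequality strict. □

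The next lemma is the main step.

**Lemma 3.6** *Let $H(v)=\{u_1,\dots,u_b\}$, and let $s_0,\dots,s_b\in[0,1]$ satisfy $s_0=1$ and*

$$s_i\ge s_{i-1}-f_{u_i}(s_{i-1})\qquad(1\le i\le b).\tag{3}$$

*Then $f_v(s_b)\ge q(v)$. If $f_v(s_b)=q(v)$, then for $1\le i\le b$ equality holds in (3) and $s_{i-1}\ge2a(u_i)$.*

*Proof.* Let $j$ attain the minimum for $f_v(s_b)$, and put $k=b+j$. For $1\le i\le b$, the term of (2) with index $k-i+1\ge2$ gives

$$f_{u_i}(s_{i-1})\le\frac{s_{i-1}}{k-i+1}+(k-i)a(u_i).\tag{4}$$

Substituting this in (3) and dividing by $k-i$, we obtain

$$\frac{s_i}{k-i}\ge\frac{s_{i-1}}{k-i+1}-a(u_i).$$

These inequalities add up to $s_b/j\ge1/k-a(H(v))$, which also holds when $b=0$. Moreover,

$$\frac1k=h(k-1)\ge\ell_{r(v)}(k-1)=\ell_{r(v)}(b)-(j-1)a(v).$$

Therefore

$$f_v(s_b)=\frac{s_b}j+(j-1)a(v)\ge\ell_{r(v)}(b)-a(H(v))=q(v).$$

If equality holds, then it holds in (3) and (4) for every $i$. Equality in (4), together with $f_{u_i}(s_{i-1})\le s_{i-1}$, gives $s_{i-1}\ge(k-i+1)a(u_i)\ge2a(u_i)$. □

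In the construction below, the acceptance probability of a vertex depends on the probability that it is still available. This idea is used in online rounding, for example in [2, 9]. Here the dependence is given by (2).

*Proof of Theorem 3.3.* We treat the vertices in the fixed order and build a random set $I$ from independent coins $X_v\in\{0,1\}$. Let $F_v$ be the event that $H(v)\cap I=\emptyset$, and let $t_v=\Pr[F_v]$. This event depends only on the coins of earlier vertices. We set $\Pr[X_v=1]=\lambda_v(t_v)$, and put $v$ into $I$ if $F_v$ occurs and $X_v=1$. Then $I$ is an independent set, and $\Pr[v\in I]=f_v(t_v)$.

Fix $v$, and list $H(v)$ as $u_1,\dots,u_b$ in the fixed order. Let $A_i$ be the event that none of $u_1,\dots,u_i$ is in $I$, and put $s_i=\Pr[A_i]$. Thus $s_0=1$ and $s_b=t_v$. For $u=u_i$, the coin $X_u$ is independent of $A_{i-1}\cap F_u$. By Lemma 3.5,

$$s_{i-1}-s_i=\lambda_u(t_u)\Pr[A_{i-1}\cap F_u]\le\lambda_u(t_u)\min\{s_{i-1},t_u\}\le f_u(s_{i-1}).\tag{5}$$

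Lemma 3.6 now gives $\Pr[v\in I]\ge q(v)$. By Proposition 3.4, $\alpha(G)\ge\mathbf E[W(I)]\ge B(G)$. □

### 3.3 Tightness

For an integer $r\ge1$ and $0<\theta<1$, let $K(r,\theta)$ be the complete graph with $r$ vertices of weight $1$ and one vertex of weight $\theta$. Their truncated degrees are $r-1+\theta$ and $r$ respectively.

**Theorem 3.7** *Let $g:[0,\infty)\to\mathbb R$ satisfy $g(k)=1/(k+1)$ for all integers $k\ge0$. Then $\alpha(G)\ge\sum_v W(v)g(d^*(v))$ holds for all weighted graphs if and only if $g\le h$.*

*Proof.* Sufficiency follows from Theorem 3.3. Conversely, the inequality for $K(r,\theta)$ reads $1\ge r\,g(r-1+\theta)+\theta/(r+1)$. Hence

$$g(r-1+\theta)\le\frac1r-\frac\theta{r(r+1)}=h(r-1+\theta).\qquad\square$$

Averaging gives a weighted Turán theorem which is exact for every value of the average. The weighted average of the truncated degrees is

$$\bar d^*=\frac1{W(V)}\sum_{\{u,v\}\in E}2\min\{W(u),W(v)\}.$$

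The weighted average degree of [14] has $W(u)+W(v)$ in place of $2\min\{W(u),W(v)\}$.

**Corollary 3.8** *For any weighted graph, $\alpha(G)\ge W(V)\,h(\bar d^*)$. For every real $x\ge0$, equality holds for some weighted graph with $\bar d^*=x$.*

*Proof.* The inequality follows from Theorem 3.3 and the convexity of $h$. In $K(r,\theta)$ all truncated degrees lie in $[r-1,r]$, where $h$ is linear. So $W(V)h(\bar d^*)=B(G)=1=\alpha(G)$. As $\theta$ runs over $(0,1)$, the average $\bar d^*$ takes every value in $(r-1,r)$. Unweighted complete graphs give the integer values. □

The next corollary should be compared with Theorem 3.2. With the new bound, weights cause no loss in the worst-case ratio.

**Corollary 3.9** *Over weighted graphs of maximum degree $\Delta\ge1$, the maximum of $\alpha/B$ is $(\Delta+1)/2$.*

*Proof.* We adapt the edge count of [5]. Every edge has an end outside a fixed maximum independent set, so

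$$\sum_{\{u,v\}\in E}\min\{W(u),W(v)\}\le\Delta\,(W(V)-\alpha(G)).$$

Using $h\ge\ell_\Delta$, we get

$$B(G)\ge\frac{2\Delta W(V)-2\Delta(W(V)-\alpha(G))}{\Delta(\Delta+1)}=\frac{2\alpha(G)}{\Delta+1}.$$

Equality holds for the unweighted graph $K_{\Delta,\Delta}$. □

This corollary measures the accuracy of an explicit formula. Approximation algorithms with better ratios, such as $(\Delta+2)/3$, are known [12].

### 3.4 Extremal graphs

The Caro–Wei bound is exact only for disjoint unions of cliques, that is, for closures of disjoint paths rooted at an end. In the weighted case the paths may branch.

**Theorem 3.10** *A weighted graph satisfies $\alpha(G)=B(G)$ if and only if each component is the closure of a rooted tree such that*

*(i) every surplus is nonnegative, and*

*(ii) the depths of any two vertices of positive surplus differ by at most one.*

*Proof.* Both $\alpha$ and $B$ are additive over components. By Theorem 3.3, we may therefore assume that $G$ is connected. We first show that equality forces $G$ to be the closure of a tree satisfying (i). We then show that, for such a closure, equality is equivalent to (ii).

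Suppose that $\alpha(G)=B(G)$, and consider the random set $I$ from the proof of Theorem 3.3. We discard outcomes of probability zero. Then $I$ is always maximum, and $f_v(t_v)=q(v)$ for every $v$.

Fix $v$, keep the notation of (5), and let $u=u_i$. By Lemma 3.6, both inequalities in (5) are equalities, and $s_{i-1}\ge2a(u)$. Lemma 3.5 then gives $t_u=s_{i-1}>0$. Since $\lambda_u(t_u)>0$, the events $A_{i-1}$, $F_u$ and $A_{i-1}\cap F_u$ have the same probability. Hence

$$A_{i-1}=F_{u_i}\qquad\text{and so}\qquad A_i=A_{i-1}\cap\{X_{u_i}=0\}.$$

Write $Z(S)$ for the event that $X_z=0$ for all $z\in S$. By induction on $i$, we have $A_i=Z(\{u_1,\dots,u_i\})$. In particular $F_v=Z(H(v))$, and this holds for every vertex $v$. Consequently

$$Z(H(u_i))=F_{u_i}=A_{i-1}=Z(\{u_1,\dots,u_{i-1}\}),$$

and this event has positive probability. An event $Z(S)$ of positive probability determines $S$, because conditionally on it every coin outside $S$ equals $1$ with positive probability. Therefore $H(u_i)=\{u_1,\dots,u_{i-1}\}$.

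Whenever $H(v)\neq\emptyset$, declare its last vertex to be the parent of $v$. By what we have just shown, $H(v)$ is the set of proper ancestors of $v$. So $G$ is the closure of a rooted forest, which is a tree since $G$ is connected.

A vertex $u$ with a child has $t_u>0$, so it belongs to some maximum independent set. Replacing $u$ by its children keeps this set independent. Thus (i) holds.

Now let $G$ be the closure of any rooted tree satisfying (i). Let $y(v)$ be the surplus of $v$ and $b(v)$ its depth. Let $T_u$ consist of $u$ and its descendants, so that $W(u)=y(T_u)$. The sets $T_u$ for the vertices $u$ of an independent set are disjoint. Hence $\alpha(G)=y(V)$, the weight of the root.

Weights do not increase from parent to child, so

$$W(u)d^*(u)=b(u)W(u)+\sum_{z\in T_u\setminus\{u\}}W(z)=\sum_{v\in T_u}y(v)b(v).$$

Jensen's inequality gives

$$W(u)\,h(d^*(u))\le\sum_{v\in T_u}\frac{y(v)}{b(v)+1}.\tag{6}$$

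Each $v$ lies in exactly $b(v)+1$ of the sets $T_u$, so the right sides of (6) add up to $y(V)=\alpha(G)$. Thus $B(G)=\alpha(G)$ if and only if (6) is an equality for every $u$.

Equality in (6) means that the depths of the vertices of positive surplus in $T_u$ lie in an interval on which $h$ is linear. For the root this is condition (ii), and (ii) implies it for every other $u$. □

## 4 Greedy algorithms

### 4.1 The algorithms GWMIN, GWMAX and GWMIN2

**Theorem 4.1** *For each integer $k\ge2$ there is a weighted graph $G$ with $\Delta=2k+2$ and $B(G)\ge k/5$ on which GWMIN, GWMAX and GWMIN2 all output sets of weight at most $5$, however ties are broken. In particular, $B_1(G)\le5$ and $B_2(G)\le5$.*

*Proof.* Take the complete $k$-ary tree of depth $k$, and give weight $k^{-i}$ to each vertex of depth $i$. Call its vertices other than the root *main*. We add three kinds of vertices.

- Add $k$ vertices of weight $1$ which form a clique together with the root.
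- For each family of $k$ siblings of depth $i$, add a *guard* adjacent to these siblings. Its weight is $\sigma_ik^{-i}$, where $\sigma_i=1+i/k$.
- To each main vertex $u$, attach $k$ *pendant* vertices of weight $2W(u)/k^2$.

The maximum degree is $2k+2$. The main vertices have total weight $k$. The parent, guard, children and pendant neighbors of a main vertex contribute at most $1+1+1+2/k\le4$ to its truncated degree. Hence $B(G)\ge k/5$.

The guards have total weight at most $2$, the pendant vertices have total weight $2$, and an independent set contains at most one vertex of the clique. It therefore suffices to show that none of the algorithms outputs a main vertex.

*GWMIN.* Suppose that $u$ is the first main vertex selected. At that time its guard and its pendant neighbors are all present. So $u$ has score at most $W(u)/(k+2)$, while its guard has score greater than $W(u)/(k+1)$. This is a contradiction.

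*GWMAX.* If a main vertex $u$ is output, then all its pendant neighbors are deleted. When the first of them is deleted, its score is $W(u)/k^2$. But the score of $u$ is then at most $W(u)/(k(k+1))$, a contradiction.

*GWMIN2.* We claim that, as long as a guard remains, each selected vertex is either a remaining guard of largest depth or an isolated pendant vertex. Suppose that this has been true so far. Then the clique is intact, each remaining guard has all its neighbors, and each remaining main vertex still has its parent.

So main vertices and clique vertices have score at most $1/(k+1)$. A nonisolated pendant vertex has score $2/(k^2+2)\le1/(k+1)$. A guard of depth $i$ has score $\sigma_i/(\sigma_i+k)$, which exceeds $1/(k+1)$ and increases with $i$. This proves the claim. Hence all guards are selected, and no main vertex is.

The last assertion of the theorem follows from Theorem 3.1. □

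Repeatedly selecting a vertex of smallest truncated degree does not attain $B(G)$ either. Take $K_4$ with weights $3,1,1,1$, and attach a vertex of weight $1$ to the heavy vertex. This rule selects the attached vertex first and obtains weight $2$, whereas $B(G)=\frac12+\frac43+\frac34=\frac{31}{12}$.

### 4.2 A greedy algorithm with prices

The proof of Theorem 3.3 does not show how to compute the probabilities $t_v$ efficiently. The following algorithm avoids them. Its first pass computes substitutes $t(v)$ by taking equality in (3). Its second pass assigns a price $c(u,v)$ to each edge. Its third pass is greedy: it selects a vertex whenever its weight covers the prices of the neighbors it would remove.

The second pass is modeled on the local ratio and opportunity cost algorithms [1, 3], and the analysis uses the method of pessimistic estimators [17].

```
Algorithm TWMIN
  INPUT  : A weighted graph G
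  OUTPUT : An independent set in G

  begin
    Sort the vertices by nonincreasing weight as v_1, ..., v_n;
    for all v do compute a(v); t(v) := 1; od

    for u := v_1 to v_n do                          { first pass }
      p(u) := λ_u(t(u));
      M(u) := { v ∈ L(u) : t(v) ≤ t(u) };
      for v ∈ L(u) do t(v) := t(v) − f_u(t(v)); od
    od

    for u := v_n downto v_1 do                      { second pass }
      for v ∈ L(u) do c(u,v) := c(v); od
      ρ(u) := W(u) − Σ_{v ∈ L(u)−M(u)} c(u,v);
      c(u) := p(u) · max{0, ρ(u)};
      for v ∈ M(u) do c(v) := (1 − p(u)) · c(v); od
    od

    I := ∅; R := V;
    for u := v_1 to v_n do                          { third pass }
      if u ∈ R and W(u) ≥ Σ_{v ∈ L(u)∩R} c(u,v) then
        I := I ∪ {u}; R := R − L(u);
      fi
      R := R − {u};
    od
    Output I;
  end.
```

**Theorem 4.2** *For any weighted graph $G$, TWMIN outputs an independent set of weight at least $B(G)$, using $O((n+m)\log n)$ arithmetic operations and comparisons. For integral weights, all numbers which occur have length polynomial in the size of the input.*

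*Proof.* The output is independent, since selecting $u$ removes $L(u)$ from $R$. All values $t(v)$ and $p(v)$ lie in $[0,1]$, and all values $c(v)$ and $c(u,v)$ are nonnegative.

Let $\tau_i$ be the function $t$ after $i-1$ steps of the first pass. Let $R_i$ be the set $R$ after $i-1$ steps of the third pass, and let $\chi_i$ be its indicator function. For $l\ge i$, let $c_i(v_l)$ be the value of $c(v_l)$ just after the second pass has treated $v_i$. For $z:V\to[0,1]$, put

$$P_i(z)=\sum_{l=i}^n c_i(v_l)z(v_l),\qquad P_{n+1}(z)=0.$$

Fix $i$ and write $u=v_i$. Then $c(u,v)=c_{i+1}(v)$ for $v\in L(u)$, and the second pass gives

$$P_i(z)-P_{i+1}(z)=p(u)\Big(\max\{0,\rho(u)\}\,z(u)-\sum_{v\in M(u)}c(u,v)z(v)\Big).\tag{7}$$

We apply (7) twice, to show that $B(G)\le P_1(\mathbf 1)\le W(I)$.

First let $z=\tau_i$. We replace $\max\{0,\rho(u)\}$ by $\rho(u)$, and use the definition of $M(u)$ and then Lemma 3.5:

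$$\begin{aligned}P_i(\tau_i)-P_{i+1}(\tau_i)&\ge p(u)\Big(W(u)\tau_i(u)-\sum_{v\in L(u)}c(u,v)\min\{\tau_i(u),\tau_i(v)\}\Big)\\&\ge W(u)f_u(\tau_i(u))-\sum_{v\in L(u)}c(u,v)f_u(\tau_i(v)).\end{aligned}$$

The last sum equals $P_{i+1}(\tau_i)-P_{i+1}(\tau_{i+1})$. The successive values of $t(u)$ satisfy (3) with equality, so $f_u(\tau_i(u))\ge q(u)$ by Lemma 3.6. Hence

$$P_i(\tau_i)-P_{i+1}(\tau_{i+1})\ge W(u)q(u).$$

Summing over $i$ and using Proposition 3.4, we obtain $P_1(\mathbf 1)\ge B(G)$.

Next let $z=\chi_i$, and put $\gamma=W(u)-\sum_{v\in L(u)\cap R_i}c(u,v)$. The vertex $u$ is selected exactly when $u\in R_i$ and $\gamma\ge0$. If $u\notin R_i$ or $\rho(u)\le0$, the bracket in (7) is at most $0$. Otherwise it is at most $\gamma$. Since $0\le p(u)\le1$, the difference $P_i(\chi_i)-P_{i+1}(\chi_i)$ is at most $\gamma$ if $u$ is selected, and at most $0$ if it is not.

In these two cases, $P_{i+1}(\chi_i)-P_{i+1}(\chi_{i+1})$ equals $W(u)-\gamma$ and $0$ respectively. Thus

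$$P_i(\chi_i)-P_{i+1}(\chi_{i+1})\le W(I\cap\{u\}).$$

Summing over $i$, we obtain $P_1(\mathbf 1)\le W(I)$.

It remains to bound the cost. The expression in (2) is convex in $j$, and it has a minimizer $j\le r(v)\le n$. So each of the $O(n+m)$ evaluations of (2) takes $O(\log n)$ operations by binary search. Sorting takes $O(n\log n)$ operations, and everything else takes $O(n+m)$.

Each update multiplies the denominator of $t(v)$ by at most $(n+1)^3$. Hence $t(v)$ and $p(v)$ are rationals of length $O((d(v)+1)\log(n+1))$. Finally, $0\le c_i(v)\le W(v)$. For integral weights, downward induction on $i$ shows that the denominator of $c_i(v)$ divides the product of the denominators of $p(v_i),\dots,p(v_n)$. So all lengths are polynomial. □

## References

[1] K. Akcoglu, J. Aspnes, B. DasGupta and M.-Y. Kao, Opportunity cost algorithms for combinatorial auctions, in *Computational Methods in Decision-Making, Economics and Finance*, Kluwer, (2002).

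[2] S. Alaei, Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers, *SIAM J. Comput.*, 43, (2014), pp.930-972.

[3] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber, A unified approach to approximating resource allocation and scheduling, *J. ACM*, 48, (2001), pp.1069-1090.

[4] P. Bennett, S. English and M. Talanda-Fisher, Weighted Turán problems with applications, arXiv:1809.05028, (2018).

[5] R. B. Boppana, M. M. Halldórsson and D. Rawitz, Simple and local independent set approximation, arXiv:1803.00786, (2018).

[6] Y. Caro, New results on the independence number, Technical Report, Tel Aviv University, (1979).

[7] A. Czygrinow, M. Hańćkowiak and W. Wawrzyniak, Fast distributed approximations in planar graphs, *DISC*, (2008).

[8] E. Davies, Random independent sets and local sparsity, arXiv:2609.04654, (2026).

[9] T. Ezra, M. Feldman, N. Gravin and Z. G. Tang, Online stochastic max-weight matching: prophet inequality for vertex and edge arrival models, *EC*, (2020).

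[10] S. Faour, M. Ghaffari, C. Grunau, F. Kuhn and V. Rozhoň, Local distributed rounding: generalized to MIS, matching, set cover, and beyond, *SODA*, (2023); arXiv:2209.11651.

[11] S. Faour and F. Kuhn, Faster CONGEST approximation algorithms for maximum weight independent set in sparse graphs, arXiv:2506.10845, (2025).

[12] M. M. Halldórsson, Approximation via partitioning, Technical Report IS-RR-95-0003F, Japan Advanced Institute of Science and Technology, (1995).

[13] J. Håstad, Clique is hard to approximate within $n^{1-\epsilon}$, *FOCS*, (1996), pp.627-636.

[14] A. Kako, T. Ono, T. Hirata and M. M. Halldórsson, Approximation algorithms for the weighted independent set problem in sparse graphs, *Discrete Appl. Math.*, 157, (2009), pp.617-626.

[15] T. Kelly and L. Postle, Improving the Caro-Wei bound and applications to Turán stability, arXiv:2407.17363, (2024).

[16] A. Martinsson and R. Steiner, Local Shearer bound, arXiv:2501.00567, (2025).

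[17] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, *J. Comput. System Sci.*, 37, (1988), pp.130-143.

[18] S. Sakai, M. Togasaki and K. Yamazaki, On greedy algorithms for maximum weighted independent set problem, *RIMS Kôkyûroku*, 1093, (1999), pp.45-50.

[19] S. Sakai, M. Togasaki and K. Yamazaki, A note on greedy algorithms for the maximum weighted independent set problem, *Discrete Appl. Math.*, 126, (2003), pp.313-322.

[20] V. K. Wei, A lower bound on the stability number of a simple graph, Technical Memorandum No. 81-11217-9, Bell Laboratories, (1981).
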